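# FISMO Without a Noise Floor: Convergence at Muon's Rate and the Sharp Damping Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

FISMO (Xu, Yan and Zhang, 2026) orthogonalizes momentum in coordinates whitened by two coupled Kronecker factors. Its convergence theorem assumes bounded stochastic gradients and stops at a noise floor of order $\sigma\sqrt{r/B}$, where $B$ is the batch size and $r=\min(m,n)$ for an $m\times n$ parameter. The proof also needs the damping $\mu$ to dominate the largest stochastic gradient. We remove these three restrictions without changing the algorithm. If $\mu>\sigma^2/(2Bmn)$ and the noise has a finite moment of some order above two, suitably tuned FISMO converges at the rate $\mathcal O(T^{-1/2}+(BT)^{-1/4})$ for every batch size, with probability tending to one. For $\mu\ge\sigma^2/(Br)$, the bound equals that of Muon up to an absolute constant, including its dependence on dimension. The constant $2$ in the threshold cannot be increased. Just below the threshold, we construct a convex problem with bounded symmetric noise on which the steps of FISMO grow exponentially. For bounded gradients, changing the damping term removes the threshold altogether.

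## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. Its nonconvex theory is well developed: momentum averages out the sampling noise, and the resulting $T^{-1/4}$ rate is optimal, including its dependence on the matrix dimensions (Hübler et al., 2026; Zhang and Lin, 2026).

FISMO (Xu et al., 2026) takes the same step in a learned metric. It maintains a Kronecker approximation $Q_t\otimes P_t$ of the Fisher matrix, accumulates whitened gradients, orthogonalizes, and maps the result back. The main theorem of Xu et al. states that, for step size $\eta\propto T^{-1/2}$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_{t-1})\|_*
=\mathcal O\Big(\frac{R+rL_F+G_*}{\sqrt T}+\frac{G_*}{T}+\frac{\sigma\sqrt r}{\sqrt B}\Big).\tag{1}
$$

Here $R$ is the initial gap, $L_F$ is the Frobenius smoothness constant, and $G_*$ bounds the nuclear norm of every stochastic gradient $G_t$. The proof additionally uses $\mu>\sup_t\|G_t\|_F^2/(mn)$ and $1-\gamma=\mathcal O(\eta)$, where $\gamma$ is the averaging parameter of the factors. Its hidden constant contains a factor $\sqrt{mn}$.

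Bound (1) does not give convergence at any fixed batch size. Its authors regard the last term as unavoidable. The analysis of Muon does not transfer directly, for two reasons. First, each gradient is whitened by factors that depend on that same gradient, so the whitened noise is biased. Second, each factor is driven by the inverse of the other and then normalized, so a small eigenvalue of one can create a smaller eigenvalue of the other. This leads to the following question.

> **How much damping does FISMO need, and does it then converge as fast as Muon at a fixed batch size?**

We show that the required damping is set by the mini-batch variance alone:

$$
\mu>\frac{\sigma^2}{2Bmn}.\tag{2}
$$

### 1.1 Main Contributions

- **Stability of the factors.** We prove a deterministic, dimension-free bound on $\|P_t^{-1}\|_2+\|Q_t^{-1}\|_2$. It requires only that time averages of $\|G_t\|_F^2$ stay below $2\mu mn$ by a fixed margin (Theorem 4.1).
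- **Convergence without a floor.** Under (2), the unmodified algorithm converges at the rate $\mathcal O(T^{-1/2}+(BT)^{-1/4})$ for every $B\ge1$. We assume no bound on the gradients or on the preconditioners (Theorem 5.6).
- **Sharpness.** For every $\delta\in(0,1)$, there is a convex problem with $B=1$ and $\sigma^2\le(2+\delta)\mu mn$ on which FISMO diverges, for every step size and momentum parameter and all $\gamma$ close to one (Theorem 6.1).
- **A remedy.** With a different damping term and bounded gradients, the $T^{-1/4}$ rate holds for every $\mu>0$ (Proposition 6.2).

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We put $r=\min(m,n)$ and $D=\max(m,n)$. For a compact SVD $M=U\Sigma V^\top$, we write $\operatorname{Polar}(M)=UV^\top$, with $\operatorname{Polar}(0)=0$. An interval is a set of consecutive integers.

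## 2 Related Work

**Orthogonalized momentum.** Cutkosky and Mehta (2020) showed that momentum removes the need for large batches in normalized SGD. Li and Hong (2025) and Shen et al. (2025) analyze Muon in a similar way, and we use the same decomposition of the momentum error. Hübler et al. (2026) and Zhang and Lin (2026) prove matching upper and lower bounds in spectral geometry. These results concern a fixed metric.

**Preconditioned matrix optimizers.** Mousse (Zhang et al., 2026) combines orthogonalization with Shampoo factors. MALT (Wu et al., 2026) has a nonconvex guarantee, but its factors are diagonal and uncoupled, and its update is renormalized. Li, Dong and Lin (2026) analyze Shampoo, whose factors are also uncoupled. Coupled factors appear in KL-Shampoo (Lin et al., 2025). Apart from (1), the closest guarantee we know for a coupled method is that of Sun and Wei (2026) for Pro-KLShampoo. It assumes bounded gradients and an eigenvalue lower bound enforced by clipping, and it also has a noise floor.

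**Techniques we borrow.** The undamped factor recursion is an online form of the flip-flop algorithm (Dutilleul, 1999), or operator scaling (Gurvits, 2004), which degenerates on non-scalable inputs (Améndola et al., 2021). Our counterexample starts from the classical non-scalable support consisting of one row and one column. Replacing an adaptive preconditioner by a predictable surrogate is standard (Ward et al., 2020). So is bounding gradients through function values along the trajectory (Li, Rakhlin and Jadbabaie, 2023).

## 3 Preliminaries

We minimize a differentiable function $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ with the following method. As in the analysis of Xu et al., the polar factor is exact.

**Algorithm 1 (FISMO; Xu et al., 2026).** Fix $\eta,\mu>0$ and $\beta,\gamma\in[0,1)$. Set $P_0=I_m$, $Q_0=I_n$ and $M_0=0$. For $t=1,\dots,T$:

1. Compute a mini-batch gradient $G_t$ at $W_{t-1}$.
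2. Set $\widetilde P_t=\gamma P_{t-1}+(1-\gamma)\big(\frac1nG_tQ_{t-1}^{-1}G_t^\top+\mu\frac{\operatorname{tr}P_{t-1}}mI_m\big)$ and $P_t=m\widetilde P_t/\operatorname{tr}\widetilde P_t$.
3. Set $\widetilde Q_t=\gamma Q_{t-1}+(1-\gamma)\big(\frac1mG_t^\top P_t^{-1}G_t+\mu\frac{\operatorname{tr}Q_{t-1}}nI_n\big)$ and $Q_t=n\widetilde Q_t/\operatorname{tr}\widetilde Q_t$.
4. Set $M_t=\beta M_{t-1}+(1-\beta)\mathcal A_tG_t$, where $\mathcal A_tX:=P_t^{-1/2}XQ_t^{-1/2}$.
5. Set $W_t=W_{t-1}-\eta\,\mathcal A_t\operatorname{Polar}(M_t)$.

We omit the symmetrization of the factors, which has no effect in exact arithmetic. Throughout,

$$
\nabla_t=\nabla\mathcal L(W_{t-1}),\qquad N_t=G_t-\nabla_t,\qquad\widetilde\nabla_t=\mathcal A_t\nabla_t,\qquad\theta=1-\beta .
$$

**Stationarity in the learned metric.** By Theorem 4.2 of Xu et al., $\|\widetilde\nabla_t\|_*$ is the largest first-order decrease available in FISMO's unit trust region. It controls the ordinary gradient through

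$$
\|\nabla_t\|_*\le\sqrt{\|P_t\|_2\|Q_t\|_2}\,\|\widetilde\nabla_t\|_*\le\sqrt{mn}\,\|\widetilde\nabla_t\|_*.\tag{3}
$$

We bound both quantities.

## 4 Theoretical Framework

### 4.1 A Normal Form for the Factors

Define

$$
\alpha=\frac{(1-\gamma)\mu}{\gamma+(1-\gamma)\mu},\qquad H_t=\frac{G_t}{\sqrt{\mu mn}},\qquad z_t=\|H_t\|_F^2 .
$$

Since $\operatorname{tr}P_t=m$ and $\operatorname{tr}Q_t=n$, Steps 2 and 3 become

$$
P_t=\frac{(1-\alpha)P_{t-1}+\alpha I+\alpha mH_tQ_{t-1}^{-1}H_t^\top}{1+\alpha c_t},\qquad
Q_t=\frac{(1-\alpha)Q_{t-1}+\alpha I+\alpha nH_t^\top P_t^{-1}H_t}{1+\alpha d_t},\tag{4}
$$

where $c_t=\|H_tQ_{t-1}^{-1/2}\|_F^2$ and $d_t=\|P_t^{-1/2}H_t\|_F^2$. In particular, both factors are positive definite. A convergence proof must answer two questions about (4):

- **[Q1]** When do the inverse factors stay bounded?
- **[Q2]** How quickly does the whitening map change?

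### 4.2 Stability of the Factors

The following theorem answers [Q1] for an arbitrary gradient sequence.

**Theorem 4.1 (Stability).** *For $\delta\in(0,1)$, put $K=1600/\delta^2$ and $\kappa=\delta/(80K)$. Let $\alpha\le\kappa$ and $0<\bar b\le2-\delta$. Suppose that*

$$
\sum_{t\in J}z_t\le\bar b\,\big(|J|+\kappa/\alpha\big)\quad\text{for every interval }J\subseteq[1,\tau].\tag{5}
$$

*Then, for all $t\le\tau$,*

$$
\|P_t^{-1}\|_2+\|Q_t^{-1}\|_2\le K,\qquad\|P_t\|_2\le1+2K\bar bm,\qquad\|Q_t\|_2\le1+2K\bar bn .
$$

The proof, in Appendix B, uses the potential

$$
V_t=\|P_t^{-1}\|_2+\|Q_t^{-1}\|_2-\tfrac2m\log\det P_t .
$$

Bounding each inverse separately charges the gradient energy twice and gives only $\bar b<1$. However, a gradient can strongly inflate both inverses only by acting where both factors are small. Such a gradient also increases $\det P_t$, which pays for the second charge.

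### 4.3 Drift of the Whitening Map

Let $\rho_t=\sup_{\|X\|_*\le1}\|(\mathcal A_t-\mathcal A_{t-1})X\|_*$. The next lemma answers [Q2] and is also proved in Appendix B.

**Lemma 4.2.** *If the inverse factors at times $t-1$ and $t$ have spectral norm at most $K$, then $\rho_t\le\min\{2K,\ K^3\alpha D(1+z_t)\}$.*

## 5 Convergence Analysis

Let $\mathcal F_t$ be the history through iteration $t$, and put $s^2=\sigma^2/B$.

**Assumption 5.1 (Finite gap).** $\mathcal L(W_0)-\mathcal L_*\le R$ for some $R>0$, where $\mathcal L_*=\inf\mathcal L$.

**Assumption 5.2 (Smoothness).** For some $L>0$ and all $W,W'$, we have $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le L\|W-W'\|_2$.

**Assumption 5.3 (Unbiasedness and variance).** $\mathbb E[N_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|N_t\|_F^2\mid\mathcal F_{t-1}]\le s^2$.

**Assumption 5.4 (Noise moment).** $\mathbb E[\|N_t\|_F^q\mid\mathcal F_{t-1}]\le(\nu s)^q$ for some $q\in[2,4]$ and $\nu<\infty$.

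All four follow from the assumptions of Xu et al. Frobenius smoothness gives Assumption 5.2 with $L=rL_F$. The bound $\|G_t\|_*\le G_*$ gives Assumption 5.4 with $q=4$ and, when $s>0$, $\nu^4=4G_*^2/s^2$.

Given $K\ge1$, let $\chi_t$ indicate the event that $\|P_{t-1}^{-1}\|_2\le K$ and $\|Q_{t-1}^{-1}\|_2\le K$. Define

$$
Y_0=0,\quad Y_t=\beta Y_{t-1}+\theta\chi_t\mathcal A_{t-1}N_t,\qquad
\Psi_\tau=\mathcal L(W_\tau)-\mathcal L_*+\eta\sum_{t\le\tau}\|\widetilde\nabla_t\|_* .
$$

The following pathwise estimate is proved in Appendix C.

**Lemma 5.5.** *Let Assumptions 5.1 and 5.2 hold, and let $\theta T\ge1$ and $\tau\le T$. Suppose that $\|P_t^{-1}\|_2,\|Q_t^{-1}\|_2\le K$ and $\|\nabla_t\|_*\le\Gamma$ for all $t\le\tau$. Then*

$$
\Psi_\tau\le2R+\frac{5K^2L\eta^2T}\theta+2\eta\sum_{t\le\tau}\Big(\sqrt r\,\|Y_t\|_F+\rho_t\|N_t\|_*+\frac{\rho_t\Gamma}\theta\Big).\tag{6}
$$

Stability gives descent through (6). Descent in turn limits the total energy of the true gradients, so that only the noise contributes to the long-run average in (5). Running these two implications together yields the main result, proved in Appendix D.

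**Theorem 5.6 (Main convergence theorem).** *For every $\delta\in(0,1)$, there are $c_0\in(0,1]$ and $C>0$, depending only on $\delta$, with the following property. Let Assumptions 5.1–5.4 hold, and suppose that*

$$
\sigma^2/B\le b\,\mu mn\quad\text{for some }0<b\le2(1-\delta).
$$

*Put $Z=1+LR/(b\mu mn)$. For $T\ge rs^2/(LR)$, run Algorithm 1 with*

$$
\theta=\min\Big\{1,\sqrt{\frac{LR}{rs^2T}}\Big\},\qquad\eta=\sqrt{\frac{R\theta}{LT}},\qquad\alpha\le\frac{c_0}{DZ}\sqrt{\frac\theta T},\tag{7}
$$

*where $\theta=1$ if $s=0$. Then, with probability at least $1-C\nu^qT(\alpha+1/T)^{q/2}-1/(\theta T)$,*

$$
\frac1T\sum_{t=1}^T\|\widetilde\nabla_t\|_*\le C\,\mathcal E_T
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\|\nabla_t\|_*\le C\Lambda\,\mathcal E_T,\tag{8}
$$

*where*

$$
\mathcal E_T=\sqrt{\frac{LR}T}+\Big(\frac{rLR\sigma^2}{BT}\Big)^{1/4},\qquad\Lambda=\sqrt{(1+bm)(1+bn)} .
$$

Under the gradient bound assumed in (1), the result also holds in expectation.

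**Corollary 5.7.** *In Theorem 5.6, suppose also that $\|G_t\|_*\le G_*$ and $s>0$. With the problem, $B$ and $\mu$ fixed,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_*\le C\Lambda\,\mathcal E_T+\mathcal O(T^{-1/2}).
$$

For a direct comparison with (1), we also give a bound for arbitrary step sizes.

**Theorem 5.8.** *Let Assumptions 5.1–5.3 hold. Suppose that $\|G_t\|_*\le G_*$ and $\|G_t\|_F^2\le b\mu mn$, with $0<b\le2-\delta$. If $\alpha\le\kappa$ and $\theta T\ge1$, then for every $\eta>0$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|_*\le C\Lambda\Big(\frac R{\eta T}+\frac{L\eta+\alpha DG_*}{1-\beta}+\sigma\sqrt{\frac{r(1-\beta)}B}\Big),\tag{9}
$$

*where $C$ depends only on $\delta$.*

**Remarks.**

*Comparison with (1).* For fixed $\beta$, $\eta\propto T^{-1/2}$ and $1-\gamma=\mathcal O(\eta)$, bound (9) recovers (1) for large $T$ with half the damping. It also shows that the floor carries a factor $\sqrt{1-\beta}$. Theorem 5.6 then replaces the largest squared gradient by the mini-batch variance. In particular, it covers every $\mu>0$ in the noiseless case, and any given $\mu>0$ once $B>\sigma^2/(2\mu mn)$, a batch size independent of the target accuracy.

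*Independence from the earlier proof.* We do not use (1), whose proof has two gaps. Its descent lemma applies an upper bound on $\|\widetilde\nabla_t\|_*$ where a lower bound is needed. It also applies smoothness to $G_t-G_{t-1}$, although these gradients use different samples.

*The preconditioner is active.* We have $\sqrt{\theta/T}=\eta\sqrt{L/R}$, and $\alpha\sim\mu(1-\gamma)$ as $\gamma\to1$. Thus (7) is the coupling $1-\gamma=\mathcal O(\eta)$ with a specified constant. For $q=4$ and $s>0$, one may take $\alpha\asymp T^{-3/4}$, with failure probability $\mathcal O(T^{-1/2})$. For every $q>2$, one can have $\alpha T\to\infty$ polynomially while the failure probability vanishes, so the run lasts for many averaging windows of the factors. For $q=2$, the theorem is informative only when $\nu^2(1+\alpha T)$ is small.

*Comparison with Muon.* If $\mu\ge\sigma^2/(Br)$, take $b=1/D$ and $\delta=1/2$. Then $\Lambda\le2$ and all constants are absolute. Accuracy $\epsilon$ in (8) then costs $\mathcal O(rLR\sigma^2\epsilon^{-4})$ samples to leading order. This is the minimax complexity established by Zhang and Lin (2026, Theorems 3.1 and 3.2) for nuclear-norm variance $\sigma^2$ and $D=\widetilde\Omega(LR/\epsilon^2)$. Their class constrains only the second moment, and we do not claim a separate lower bound for fixed $q>2$ and $\nu$.

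## 6 Further Discussion on FISMO: A Damping Perspective

The constant $2$ in (2) marks a real change in the behavior of the algorithm.

**Theorem 6.1 (Divergence below the threshold).** *Let $\delta\in(0,1)$, $m\ge1200/\delta$, $n\ge360m/\delta$ and $\mu>0$. There is a smooth convex objective with a minimizer, and an oracle with $B=1$ and i.i.d. symmetric additive noise, such that*

$$
\sigma^2\le(2+\delta)\mu mn\qquad\text{and}\qquad\|G_t\|_F^2\le(2+\delta)\mu mn,
$$

*and the following holds. There are $\alpha_0,c_1,C>0$, depending only on $\delta,m,n$, such that for every $W_0$, $\beta\in[0,1)$, $\eta>0$ and $0<\alpha\le\alpha_0$, with probability at least $1-\alpha$,*

$$
\|W_t-W_{t-1}\|_2\ge\eta\,e^{c_1\alpha t}\quad\text{for all }t\ge\frac C\alpha\log\frac1\alpha,
$$

$$
\frac1T\sum_{t=1}^T\|\nabla_t\|_*\ge\frac{\sqrt{\mu m}}{12}\quad\text{for all }T\ge\frac C\alpha\log\Big(\frac1\alpha+\frac1\eta\Big).
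$$

The proof is in Appendix E. For large $T$, the theorem applies to every schedule with $\alpha\asymp\eta\asymp T^{-3/4}$. Consequently, the number $2$ in Theorems 4.1, 5.6 and 5.8 cannot be replaced by a larger dimension-independent constant.

The instability comes from the form of the damping. The fixed-point equations in Theorem 4.1 of Xu et al. scale the damping by the trace of the *other factor's inverse*. Their algorithm instead uses the trace of the factor being updated. Restoring the former choice removes the threshold, as we prove in Appendix F.

**Proposition 6.2.** *Replace the damping terms in Steps 2 and 3 by $\mu\frac{\operatorname{tr}(Q_{t-1}^{-1})}nI_m$ and $\mu\frac{\operatorname{tr}(P_t^{-1})}mI_n$. Let Assumptions 5.1–5.3 hold, with $\|G_t\|_*\le G_*$ and $\theta T\ge1$. Then, for all $\mu,\eta>0$ and $\gamma\in[0,1)$, bound (9) holds with $C\Lambda$ replaced by $C'\sqrt{mn}\,(1+G_*^2/(\mu r))^4$, where $C'$ is absolute.*

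With $1-\beta\asymp T^{-1/2}$ and $\alpha\asymp\eta\asymp T^{-3/4}$, this gives the rate $\mathcal O(T^{-1/4})$, including on the problem of Theorem 6.1.

## 7 Conclusions

FISMO converges without a noise floor and without bounded gradients once its damping exceeds $\sigma^2/(2Bmn)$, and the constant in this condition is the best possible uniformly over dimensions. Our analysis uses exact polar factors and horizon-dependent tuning, and the other constants are not optimized. We leave open the boundary case, the exact threshold for each fixed matrix shape, and the best dependence of $\Lambda$ on the dimensions near the threshold.

## Appendix A. Preliminary Facts

We use $\|AXB\|_*\le\|A\|_2\|X\|_*\|B\|_2$, $\|X\|_F\le\|X\|_*\le\sqrt r\|X\|_F$, and the following standard facts.

**(A1)** Assumption 5.2 gives $\mathcal L(W+\Delta)\le\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle+\frac L2\|\Delta\|_2^2$. Minimizing over $\Delta$ gives $\|\nabla\mathcal L(W)\|_*^2\le2L(\mathcal L(W)-\mathcal L_*)$.

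**(A2)** If $A,B\succeq K^{-1}I$, then $\|A^{-1/2}-B^{-1/2}\|_2\le\frac12K^{3/2}\|A-B\|_2$. This follows from the resolvent identity and $A^{-1/2}=\frac1\pi\int_0^\infty u^{-1/2}(A+uI)^{-1}du$; see Xu et al. (2026, Appendix D).

**(A3)** For a martingale with $X_0=0$, $p\in[1,2]$ and $a>0$, the inequalities of Doob and of von Bahr and Esseen (1965) give

$$
\mathbb P\Big(\max_{t\le T}|X_t|>a\Big)\le2a^{-p}\sum_{t\le T}\mathbb E|X_t-X_{t-1}|^p .
$$

## Appendix B. Proofs of Theorem 4.1 and Lemma 4.2

**Proof of Theorem 4.1.** Put $\varepsilon=\delta/20$, so that $K=4/\varepsilon^2$ and $\kappa=\varepsilon/(4K)$. Let

$$
x_t=\|P_t^{-1}\|_2,\qquad y_t=\|Q_t^{-1}\|_2,\qquad\phi_t=-\tfrac1m\log\det P_t,\qquad V_t=x_t+y_t+2\phi_t .
$$

Trace normalization gives $x_t,y_t\ge1$ and $0\le\phi_t\le\log x_t$. We prove $V_t\le K$ by induction, starting from $V_0=2$.

*One step.* Suppose $V_{t-1}\le K$. Write $x,y,V$ for the values at time $t-1$ and $H,z,c,d$ for those at time $t$, and put $S=x+y$. Condition (5) with $J=\{t\}$ gives $\alpha z\le4\kappa$. Therefore

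$$
\alpha S\le\varepsilon,\qquad\alpha c\le\alpha yz\le\alpha Sz\le\varepsilon .
$$

Dropping the gradient terms from the numerators in (4) gives

$$
x_t\le\frac{x(1+\alpha c)}{1+\alpha(x-1)},\qquad y_t\le\frac{y(1+\alpha d)}{1+\alpha(y-1)} .
$$

Hence $x_t\le\bar x:=(1+\varepsilon)x$, and

$$
x_t+y_t-S\le\alpha(xc+yd)-(1-\varepsilon)\alpha(x^2+y^2-S).\tag{10}
$$

Let $h=\operatorname{tr}(P_t^{-1}HQ_{t-1}^{-1}H^\top)$. Both $\bar xI-P_t^{-1}$ and $yI-Q_{t-1}^{-1}$ are positive semidefinite, so

$$
0\le\big\langle H,(\bar xI-P_t^{-1})H(yI-Q_{t-1}^{-1})\big\rangle=\bar xyz-\bar xc-yd+h .
$$

It follows that

$$
xc+yd\le(1+\varepsilon)xyz+h.\tag{11}
$$

Next put $P^\circ=(1-\alpha)P_{t-1}+\alpha I$. Concavity of $\log\det$ and $\log\det P_{t-1}\le0$ give $\log\det P^\circ\ge\log\det P_{t-1}$. The tangent inequality for $\log\det$ at the point $(1+\alpha c)P_t=P^\circ+\alpha mHQ_{t-1}^{-1}H^\top$ gives

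$$
\log\det P^\circ\le m\log(1+\alpha c)+\log\det P_t-\frac{\alpha mh}{1+\alpha c}.
$$

Thus $2(\phi_t-\phi_{t-1})\le2\alpha c-\alpha h$. Add this to (10) and apply (11), so that $h$ cancels. Using $xy\le S^2/4$, $x^2+y^2\ge S^2/2$ and $c\le Sz$, we obtain

$$
V_t-V\le\alpha\Big[z\Big(\frac{(1+\varepsilon)S^2}4+2S\Big)-\frac{(1-\varepsilon)S^2}2+S\Big].\tag{12}
$$

In particular, $V_t-V\le\varepsilon(S/2+3)\le V$, so $V_t\le2V$.

*Large values of the potential.* Suppose also that $V\ge\varepsilon^{-2}$. Since $\varepsilon\le1/20$, we have $V-S\le2\log V\le\varepsilon V$. Convexity of $v\mapsto1/v$ and (12) give

$$
\begin{aligned}
\frac1V-\frac1{V_t}\le\frac{V_t-V}{V^2}
&\le\frac\alpha4\Big[(1+\varepsilon+8\varepsilon^2)z-2(1-\varepsilon)^3+4\varepsilon^2\Big]\\
&\le\frac\alpha4\big[(1+2\varepsilon)z-2+7\varepsilon\big]
\le\frac{\alpha(1+2\varepsilon)}4(z-\bar b).
\end{aligned}\tag{13}
$$

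The last step uses $\bar b\le2-20\varepsilon$.

*Closing the induction.* Suppose $V_j\le K$ for all $j<t$. Let $k\le t$ be the last time with $V_k<\varepsilon^{-2}$. If $k=t$, we are done. Otherwise $V_{k+1}\le2\varepsilon^{-2}$, and (13) applies at steps $k+2,\dots,t$. Summing and using (5) gives

$$
\frac1{V_t}\ge\frac{\varepsilon^2}2-\frac{(1+2\varepsilon)\bar b\kappa}4\ge\frac{\varepsilon^2}2-\kappa\ge\frac1K .
$$

*Largest eigenvalues.* By (4), $\|P_t\|_2\le(1-\alpha)\|P_{t-1}\|_2+\alpha+\alpha mKz_t$. Hence

$$
\|P_t\|_2\le1+mK\alpha\sum_{j\le t}(1-\alpha)^{t-j}z_j .
$$

By summation by parts, $\sum_{j\le t}(1-\alpha)^{t-j}(z_j-\bar b)$ is a convex combination of the sums $\sum_{j=i}^t(z_j-\bar b)$. By (5), it is at most $\bar b\kappa/\alpha$. Therefore $\|P_t\|_2\le1+mK\bar b(1+\kappa)\le1+2K\bar bm$. The same argument applies to $Q_t$. ∎

**Proof of Lemma 4.2.** Each whitening map has norm at most $K$, so $\rho_t\le2K$. By (4),

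$$
P_t-P_{t-1}=\frac\alpha{1+\alpha c_t}\Big[(I-P_{t-1})+\big(mH_tQ_{t-1}^{-1}H_t^\top-c_tP_{t-1}\big)\Big].
$$

The first bracketed term has norm at most $m$. The second is a difference of positive semidefinite matrices, each of norm at most $mc_t$. Treating $Q_t$ in the same way, we get

$$
\|P_t-P_{t-1}\|_2\le\alpha m(1+c_t),\qquad\|Q_t-Q_{t-1}\|_2\le\alpha n(1+d_t).\tag{14}
$$

By (A2),

$$
\rho_t\le\tfrac12K^2\big(\|P_t-P_{t-1}\|_2+\|Q_t-Q_{t-1}\|_2\big).\tag{15}
$$

The claim follows from $c_t,d_t\le Kz_t$ and $K\ge1$. ∎

## Appendix C. Proofs of the Lemmas for Convergence Analysis

**Proof of Lemma 5.5.** Put $E_t=M_t-\widetilde\nabla_t$ and $O_t=\operatorname{Polar}(M_t)$. Since $\langle M_t,O_t\rangle=\|M_t\|_*$ and $\|O_t\|_2\le1$,

$$
\langle\nabla_t,\mathcal A_tO_t\rangle=\langle\widetilde\nabla_t,O_t\rangle\ge\|\widetilde\nabla_t\|_*-2\|E_t\|_* .
$$

Also $\|W_t-W_{t-1}\|_2\le K\eta$. Summing the descent inequality in (A1) gives

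$$
\Psi_\tau\le R+\tfrac12K^2L\eta^2T+2\eta\sum_{t\le\tau}\|E_t\|_*.\tag{16}
$$

Set $\widetilde\nabla_0=E_0=0$. For $t\le\tau$ we have $\chi_t=1$, and therefore

$$
E_t-Y_t=\beta(E_{t-1}-Y_{t-1})+\theta(\mathcal A_t-\mathcal A_{t-1})N_t-\beta(\widetilde\nabla_t-\widetilde\nabla_{t-1}).
$$

Unrolling this recursion and summing the geometric weights gives

$$
\sum_{t\le\tau}\|E_t\|_*\le\sum_{t\le\tau}\Big(\sqrt r\|Y_t\|_F+\rho_t\|N_t\|_*+\frac1\theta\|\widetilde\nabla_t-\widetilde\nabla_{t-1}\|_*\Big).
$$

For $t\ge2$, write $\widetilde\nabla_t-\widetilde\nabla_{t-1}=(\mathcal A_t-\mathcal A_{t-1})\nabla_t+\mathcal A_{t-1}(\nabla_t-\nabla_{t-1})$. Its nuclear norm is at most $\rho_t\Gamma+K^2L\eta$.

For $t=1$, (A1) gives $\|\widetilde\nabla_1\|_*\le K\sqrt{2LR}$. This term contributes to (16) at most

$$
\frac{2K\eta\sqrt{2LR}}\theta\le R+\frac{2K^2L\eta^2}{\theta^2}\le R+\frac{2K^2L\eta^2T}\theta .
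$$

Substitution into (16) proves (6). The proof uses only Steps 4 and 5 of the algorithm. ∎

**Lemma C.1 (Noise event).** *Under Assumption 5.3, $\mathbb E\|Y_t\|_F^2\le\theta K^2s^2$ for any $K\ge1$. Suppose that Assumption 5.4 also holds, and take $K,\kappa$ from Theorem 4.1. With probability at least $1-C\nu^qT(\alpha+1/T)^{q/2}-1/(\theta T)$, where $C$ depends only on $\delta$, the following hold:*

- *(a) $\sum_{t\in J}\|N_t\|_F^2\le s^2(|J|+\kappa/(2\alpha))$ for every interval $J\subseteq[1,T]$;*
- *(b) $\sum_{t\le T}\|N_t\|_F^2\le2Ts^2$;*
- *(c) $\sum_{t\le T}\|Y_t\|_F\le2KTs\sqrt\theta$.*

**Proof.** The case $s=0$ is immediate, so let $s>0$. The matrices $\widehat N_t=\chi_t\mathcal A_{t-1}N_t$ are martingale differences with $\|\widehat N_t\|_F\le K\|N_t\|_F$. By orthogonality,

$$
\mathbb E\|Y_t\|_F^2\le\frac{\theta^2K^2s^2}{1-\beta^2}\le\theta K^2s^2 .
$$

Apply (A3) with $p=q/2$ to

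$$
X_t=\sum_{j\le t}\big(\|N_j\|_F^2-\mathbb E[\|N_j\|_F^2\mid\mathcal F_{j-1}]\big).
$$

Each increment has $p$th absolute moment at most $4(\nu s)^q$. Thus $\max_{t\le T}|X_t|\le s^2\min\{T,\kappa/(4\alpha)\}$, except with probability at most $8\nu^qT\max\{1/T,4\alpha/\kappa\}^{q/2}$. This bound on $X_t$ implies (a) and (b).

Next let $U=\sum_{t\le T}\langle Y_{t-1},\widehat N_t\rangle$. Orthogonality gives $\mathbb EU^2\le T\theta K^4s^4$. By Chebyshev's inequality, $|U|\le K^2\theta Ts^2$ except with probability at most $1/(\theta T)$. Expanding $\|Y_t\|_F^2$, summing, and using $1-\beta^2\ge\theta$ gives

$$
\sum_{t\le T}\|Y_t\|_F^2\le2|U|+\theta K^2\sum_{t\le T}\|N_t\|_F^2\le4K^2\theta Ts^2 .
$$

Cauchy–Schwarz now gives (c). ∎

## Appendix D. Proofs of the Convergence Theorems

**Proof of Theorem 5.6.** Take $K,\kappa$ from Theorem 4.1, and set

$$
\bar b=(1+\delta/2)b\le2-\delta,\qquad C_1=12K^2,\qquad\Gamma=\sqrt{2C_1LR}.
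$$

Below, $C$ depends only on $\delta$ and not on $c_0$. We require $c_0\le\kappa$, so that $\alpha\le\kappa$. The choices in (7) give

$$
\theta T\ge1,\qquad\frac{L\eta^2T}\theta=R,\qquad\eta Ts\sqrt{r\theta}\le R.\tag{17}
$$

Work on the event of Lemma C.1. We prove $\Psi_\tau\le C_1R$ for all $\tau\le T$ by induction. It holds for $\tau=0$. Suppose it holds at all times before $\tau$.

*Energy of the true gradients.* By (A1), $\|\nabla_t\|_*\le\Gamma$ for all $t\le\tau$. By (3) and the bound on $\Psi_{\tau-1}$,

$$
\sum_{t\le\tau}\|\nabla_t\|_F^2\le\Gamma^2+\Gamma D\,\frac{C_1R}\eta\le C\,DLR\sqrt{T/\theta}\le\frac{Cc_0\,b\mu mn}\alpha.\tag{18}
$$

The last step uses (7) and $LR/Z\le b\mu mn$.

*Stability.* Young's inequality gives $\|G_t\|_F^2\le(1+\delta/2)\|N_t\|_F^2+(3/\delta)\|\nabla_t\|_F^2$. By (a) and (18), every interval $J\subseteq[1,\tau]$ satisfies

$$
\sum_{t\in J}z_t\le\bar b\Big(|J|+\frac\kappa{2\alpha}\Big)+\frac{Cc_0b}\alpha .
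$$

For small enough $c_0$, this implies (5). Hence Theorem 4.1, Lemma 4.2 and Lemma 5.5 apply up to time $\tau$.

*Drift.* By (b), and since $b\le2$,

$$
\sum_{t\le\tau}(1+z_t)\le T+\frac{4Ts^2+2T\Gamma^2}{\mu mn}\le CTZ .
$$

Lemma 4.2 and (7) give $\sum_{t\le\tau}\rho_t\le Cc_0\sqrt{\theta T}$. Therefore

$$
\frac{2\eta\Gamma}\theta\sum_{t\le\tau}\rho_t\le Cc_0\,\Gamma\eta\sqrt{T/\theta}\le Cc_0R .
$$

*Bias.* Since $\rho_t\le2K$ and $\sqrt{\theta T}\le\theta T$, we have $\sum_{t\le\tau}\rho_t^2\le Cc_0\theta T$. Cauchy–Schwarz, (b) and (17) give

$$
2\eta\sum_{t\le\tau}\rho_t\|N_t\|_*\le C\sqrt{c_0}\,\eta Ts\sqrt{r\theta}\le C\sqrt{c_0}\,R .
$$

*Noise.* By (c) and (17), $2\eta\sqrt r\sum_{t\le\tau}\|Y_t\|_F\le4KR$.

*Final bound.* Inserting these estimates into (6) gives

$$
\Psi_\tau\le\big(2+5K^2+4K+C\sqrt{c_0}\big)R\le C_1R
$$

for small enough $c_0$. This closes the induction. At $\tau=T$,

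$$
\frac1T\sum_{t\le T}\|\widetilde\nabla_t\|_*\le\frac{C_1R}{\eta T}=C_1\sqrt{\frac{LR}{\theta T}}\le C_1\mathcal E_T .
$$

Theorem 4.1 also gives $\sqrt{\|P_t\|_2\|Q_t\|_2}\le3K\Lambda$. The second bound in (8) follows from (3). ∎

**Proof of Corollary 5.7.** Conditional Jensen gives $\|\nabla_t\|_*\le G_*$, and hence $\|N_t\|_F\le2G_*$. Take $q=4$ and $\nu^4=4G_*^2/s^2$. By (7), $T(\alpha+1/T)^2\le2\theta+2/T$. Since $\theta\asymp T^{-1/2}$, the failure probability is $\mathcal O(T^{-1/2})$. On the failure event, the average gradient norm is at most $G_*$. ∎

**Proof of Theorem 5.8.** Since $z_t\le b$, Theorem 4.1 applies on every path with $\bar b=b$. Lemma 4.2 gives $\rho_t\le3K^3\alpha D$. Apply Lemma 5.5 with $\tau=T$ and $\Gamma=G_*$, and use $\|N_t\|_*\le2G_*$ and $\mathbb E\|Y_t\|_F\le Ks\sqrt\theta$. Taking expectations and dividing by $\eta T$ gives

$$
\frac1T\sum_{t\le T}\mathbb E\|\widetilde\nabla_t\|_*\le\frac{2R}{\eta T}+\frac{5K^2L\eta}\theta+2Ks\sqrt{r\theta}+\frac{18K^3\alpha DG_*}\theta .
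$$

Now use (3) with $\sqrt{\|P_t\|_2\|Q_t\|_2}\le2K\Lambda$. ∎

## Appendix E. Proof of Theorem 6.1

In this appendix, constants $C$ may depend on $\delta,m,n$. Put

$$
\varrho=\delta/8,\qquad u=1+2\varrho\le5/4,\qquad\lambda=\alpha/(1-\alpha).
$$

Take $\alpha_0$ small enough that $\lambda\le1/9$. The conditions on the dimensions imply

$$
m\ge120u/\varrho,\qquad n\ge36um/\varrho,\qquad n/(n-2)\le u .
$$

**The instance.** Let $g_0=\sqrt{\mu m/8}$. Define $\mathcal L(W)=f(W_{3n})$, where $f$ is the Huber function with $f(0)=0$ and $f'(w)=g_0\max\{-1,\min\{1,w\}\}$. The sample loss at step $t$ is $\mathcal L(W)+\langle N_t,W\rangle$, where

$$
N_t=\xi_t\sqrt{u\mu mn}\,\big(e_1e_{J_t}^\top+e_2e_1^\top\big)+\zeta_t\,e_3e_n^\top .
$$

The variables $\xi_t$, $J_t$ and $\zeta_t$ are all independent, and are uniform on $\{\pm1\}$, $\{2,\dots,n-1\}$ and $[-g_0,g_0]$ respectively. Put $\omega_t=(H_t)_{3n}^2$. Then $\omega_t\le1/(2n)$ and $z_t=2u+\omega_t\le2+\delta$. This gives the stated bounds on $G_t$ and $\sigma^2$.

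Each row and column of $G_t$ has at most one nonzero entry, so both factors remain diagonal. Write $p_i,q_j$ for their diagonal entries at time $t-1$, and use primes for time $t$. With $J=J_t$, recursion (4) becomes

$$
p_i'=\frac{p_i+\lambda(1+ma_i)}{1+\lambda(1+\sum_ka_k)},\qquad
q_j'=\frac{q_j+\lambda(1+nv_j)}{1+\lambda(1+\sum_kv_k)}.\tag{19}
$$

The only possibly nonzero $a_i$ and $v_j$ are

$$
a_1=\frac u{q_J},\quad a_2=\frac u{q_1},\quad a_3=\frac{\omega_t}{q_n},\qquad
v_1=\frac u{p_2'},\quad v_J=\frac u{p_1'},\quad v_n=\frac{\omega_t}{p_3'} .
$$

Introduce auxiliary sequences $p_0,q_0$ that start at $1$ and follow (19) with $a_0=v_0=0$. Then $p_i=p_0$ for $i\ge4$. Also put $\hat q=\frac1{n-2}\sum_{j=2}^{n-1}q_j$, and note that $\hat q\le u$.

**Step 1: Invariants.** We claim that at all times

$$
p_0\le p_i\le p_1\ \ (\text{all }i),\qquad p_2\le(1+mu)p_0,\tag{20}
$$

$$
q_0\le q_j\le q_1\ \ (\text{all }j),\qquad q_j\le(1+nu)q_0\ \ (2\le j<n),\qquad\sum_{j=2}^{n-1}(q_j-q_0)\le q_1-q_0.\tag{21}
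$$

They hold initially. The entries of each factor share a denominator in (19). A homogeneous linear inequality therefore persists whenever the inputs $1+ma_i$, or $1+nv_j$, satisfy it too.

Assume (20) and (21) at time $t-1$. Then $q_1\ge1$, so $a_2\le\min\{u,a_1\}$. Also

$$
a_3\le\frac1{2nq_0}\le\frac{1+nu}{2nq_J}\le a_1 .
$$

This proves (20) at time $t$. Consequently $p_1'\ge1$, so $v_J\le\min\{u,v_1\}$, and $v_n\le(1+mu)/(2np_2')\le v_1$. This proves (21) at time $t$.

Combining these inequalities with the trace constraints gives

$$
p_0,q_0\le1,\qquad p_1\ge\frac{m(1-p_0)}3,\qquad q_1\ge\frac{n(1-q_0)}3.\tag{22}
$$

**Step 2: The entry $p_2$ approaches $p_0$.** We show that there is a deterministic $t_0\in[2/\lambda,C/\lambda]$ such that

$$
p_2(t)\le u\,p_0(t)\qquad\text{for all }t\ge t_0.\tag{23}
$$

Suppose that $p_2\le A$ from some time onward, where $A\ge1$. Then $v_1\ge1/A$, and (19) gives

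$$
q_0'-\frac A{A+1}\le\frac{q_0-A/(A+1)}{1+\lambda(1+1/A)} .
$$

After $\lceil1/\lambda\rceil$ further steps, and at all later times, $1-q_0\ge1/(2(A+1))\ge1/(4A)$. By (22), we then have $q_1\ge n/(12A)$ and hence $ma_2\le\varrho A/3$.

The ratio $p_2'/p_0'$ is a convex combination of $p_2/p_0$ and $1+ma_2$. The weight on the latter is $\lambda/(p_0+\lambda)\ge\lambda/(1+\lambda)$, and the ratio never exceeds $1+mu$. After another $C/\lambda$ steps, we therefore have permanently

$$
p_2\le p_2/p_0\le1+\varrho/2+\varrho A/3 .
$$

Start with $A=m$ and repeat. The map $A\mapsto1+\varrho/2+\varrho A/3$ is a contraction whose fixed point is below $u$. A number of repetitions depending only on $m$ and $\delta$ proves (23).

**Step 3: The entry $p_0$ stays away from one.** By (19), $p_0'-p_0\le\lambda(1-p_0)$ always. Since $\hat q\le u$, Markov's inequality gives $a_1\ge1/2$ with conditional probability at least $1/2$. If $p_0\ge0.9$ and $a_1\ge1/2$, then

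$$
p_0'-p_0\le\frac{\lambda(1-1.5p_0)}{1+1.5\lambda}\le-0.3\lambda .
$$

As $(e^{-0.3}+e^{0.1})/2<0.93$, considering the cases $p_0\ge0.9$ and $p_0<0.9$ gives

$$
\mathbb E[e^{p_0'/\lambda}\mid\mathcal F_{t-1}]\le0.93\,e^{p_0/\lambda}+e^{0.9/\lambda+1}.
$$

Iterating yields $\mathbb Ee^{p_0(t)/\lambda}\le40e^{0.9/\lambda}$ for $t\ge2/\lambda$. Therefore

$$
\mathbb P\big(p_0(t)>0.95\big)\le40e^{-0.05/\lambda}\qquad(t\ge t_0).\tag{24}
$$

**Step 4: Exponential collapse.** Let $\tau=\inf\{t\ge t_0:p_0(t)>0.95\}$, and define

$$
\Phi_t=\hat q(t)\,\big(p_0(t)+\lambda\big).
$$

Fix $t>t_0$. On the event $\{\tau>t\}$, (22) gives $p_1'\ge m/60$, so $nv_J/(n-2)\le\varrho$. By (23), $v_1\ge1/p_0'$. Averaging (19) over $2\le j<n$ gives, on this event,

$$
\hat q'\le\frac{\hat q+\lambda(1+\varrho)}{1+\lambda/p_0'},
\qquad\text{that is,}\qquad
\Phi_t\le\big(\hat q+\lambda(1+\varrho)\big)p_0'.\tag{25}
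$$

On every path, $p_0'\le(p_0+\lambda)\,q_J/(q_J+\lambda u)$. The right side is concave in $q_J$, so Jensen's inequality gives

$$
\mathbb E[p_0'\mid\mathcal F_{t-1}]\le\frac{\Phi_{t-1}}{\hat q+\lambda u}.\tag{26}
$$

Combine (25) and (26), using $u=1+2\varrho$ and $\hat q+\lambda u\le2$. We obtain

$$
\mathbb E[\Phi_t\mathbf 1_{\tau>t}\mid\mathcal F_{t-1}]\le(1-\varrho\lambda/2)\,\Phi_{t-1}\mathbf 1_{\tau>t-1}.
$$

Since $\Phi_{t_0}\le2$ and $\lambda t_0\le C$, it follows that $\mathbb E[\Phi_t\mathbf 1_{\tau>t}]\le Ce^{-\varrho\lambda t/2}$ for $t\ge t_0$. By (26) and Markov's inequality, for $t>t_0$,

$$
\mathbb P\big(\tau\ge t,\ p_0(t)>e^{-\varrho\lambda t/4}\big)\le C\lambda^{-1}e^{-\varrho\lambda t/4}.\tag{27}
$$

Let $t_1=\lceil C_2\lambda^{-1}\log(1/\lambda)\rceil$. Choose $C_2$ large enough that $t_1\ge t_0$, that $e^{-\varrho\lambda t_1/4}\le0.95$, and that the sum of (27) over $t>t_1$ is at most $\alpha/2$. By (24), $\mathbb P(\tau\le t_1)\le40t_1e^{-0.05/\lambda}\le\alpha/2$ once $\alpha_0$ is small enough.

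Outside these exceptional events, $\tau$ cannot be finite, since $\tau=t>t_1$ implies the event in (27). Thus, with probability at least $1-\alpha$,

$$
p_0(t)\le e^{-\varrho\lambda t/4}\qquad\text{for all }t>t_1.\tag{28}
$$

**Step 5: Divergence of the iterates.** Put $w_t=(W_t)_{3n}$. Row $3$ and column $n$ of $M_t$ vanish outside their intersection. Hence $\operatorname{Polar}(M_t)_{3n}=\operatorname{sign}((M_t)_{3n})$.

This sign is almost surely nonzero. Indeed, condition on the past and on $(\xi_t,J_t)$. The entry $(\mathcal A_tG_t)_{3n}$ is then a real-analytic function of $(G_t)_{3n}$ that vanishes only at zero. Its level sets are therefore countable, while $(G_t)_{3n}$ has a density.

Consequently $|w_t-w_{t-1}|=\eta(p_3'q_n')^{-1/2}$ almost surely. For $t>t_0$, (19) and $v_1\ge1/p_0'$ give

$$
p_3'q_n'\le\frac{p_3'(q_n+\lambda)+\lambda n\omega_t}{\lambda/p_0'}\le\frac{3mn\,p_0'}\lambda .
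$$

On the event (28), it follows that

$$
|w_t-w_{t-1}|\ge\eta\sqrt{\frac\lambda{3mn}}\,e^{\varrho\lambda t/8}\ge\eta\,e^{\varrho\alpha t/16}
\qquad\text{for all }t\ge\frac C\alpha\log\frac1\alpha .
$$

This is the first claim.

In particular, $|w_t-w_{t-1}|\ge2$ for all $t\ge t_2$, for some $t_2\le C\alpha^{-1}\log(1/\alpha+1/\eta)$. For each such $t$, at least one of $|w_{t-1}|$ and $|w_t|$ is at least $1$. Hence $\|\nabla_t\|_*+\|\nabla_{t+1}\|_*\ge g_0$. If $T\ge2t_2$, the interval $[t_2,T]$ contains at least $T/4$ disjoint consecutive pairs. The average gradient norm is therefore at least $g_0/4\ge\sqrt{\mu m}/12$. ∎

## Appendix F. Proof of Proposition 6.2

Put $K=1+G_*^2/(\mu r)$. We show by induction that $P_t\succeq K^{-1}I$ and $Q_t\succeq K^{-1}I$. This holds at $t=0$. Assume it at time $t-1$, and let $\bar y=\operatorname{tr}(Q_{t-1}^{-1})/n\in[1,K]$.

The modified update of $P_t$ is (4) with $H_t$ replaced by $H_t/\sqrt{\bar y}$, and with $\alpha$ replaced by

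$$
\alpha'=\frac{(1-\gamma)\mu\bar y}{\gamma+(1-\gamma)\mu\bar y}\le\min\{1,K\alpha\}.
$$

Since $\|Q_{t-1}^{-1}\|_2\le n\bar y$, the corresponding normalizer satisfies $c'=c_t/\bar y\le nz_t\le K-1$. Therefore

$$
\lambda_{\min}(P_t)\ge\frac{(1-\alpha')/K+\alpha'}{1+\alpha'(K-1)}=\frac1K .
$$

The computation in (14) gives $\|P_t-P_{t-1}\|_2\le\alpha'm(1+c')\le K^2\alpha m$. The same argument applies to $Q_t$, with $\operatorname{tr}(P_t^{-1})/m$ in place of $\bar y$. This closes the induction, and (15) gives $\rho_t\le K^4\alpha D$.

Lemma 5.5 and the bound $\mathbb E\|Y_t\|_F\le Ks\sqrt\theta$ do not depend on the form of the damping. Apply them as in the proof of Theorem 5.8, and use the last inequality in (3). This gives (9) with the prefactor $C'K^4\sqrt{mn}$. ∎
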